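\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\sh}{_{\#}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Excess Risk Bound for CycleGAN: Random Generators and Relative Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Shen and Feng bounded the excess risk of CycleGAN with norm-constrained ReLU networks by $O(N^{-\alpha/(2d+3)}(\log\frac1\delta)^{1/2})$ when the transport maps have H\"older smoothness $\alpha\in(1,2)$. Their argument imports a sharp uniform approximation theorem, which rests on discrepancy theory, and treats the estimation error by Rademacher complexity and chaining. We give a short, self-contained proof that needs none of these. For the approximation error, we draw the two generators independently at random, so that a variance bound at each single point replaces uniform approximation. For the estimation error, we compare the empirical and expected risks only up to a constant factor, for which a union bound over rounded networks suffices. The tools are Fourier inversion, Plancherel's identity and Markov's inequality. The proof also gives the rate for narrower generators and for any fixed weight of the cycle-consistency loss.
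\end{abstract}

\section{Introduction}

A generative adversarial network (\textbf{GAN}) \cite{gan} learns a distribution by making generated samples hard to tell apart from real ones. \textbf{CycleGAN} \cite{cyclegan} applies this principle to translation between two unknown distributions $\mu$ and $\nu$, observed through unpaired samples. It trains a generator $G$ to carry $\mu$ to $\nu$ and a generator $F$ to carry $\nu$ to $\mu$, and it penalizes their failure to invert each other. The resulting risk is
\begin{equation}\label{eq:risk}
L(F,G)=\lambda\CL_{cyc}(\mu,\nu,F,G)+d_{\SD_X}(\mu,F\sh\nu)+d_{\SD_Y}(\nu,G\sh\mu),
\end{equation}
whose terms are defined in Section \ref{sec:form}. Training minimizes a sample version of $L$. The excess risk is the amount by which the trained pair misses the infimum of $L$.

Convergence rates for a single GAN are established in \cite{liang,huang}. For unpaired translation, Chakrabarty and Das \cite{cd} study translation and reconstruction errors, and Chakraborty and Bartlett \cite{cb} obtain Wasserstein rates for suitably sized networks. Our subject is the main theorem of Sun, Shen and Feng \cite[Theorem 3]{ssf}. It gives the excess risk rate $N^{-\alpha/(2d+3)}$ for networks of fixed width whose depth and norm are prescribed powers of the sample size $N$.

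The proof in \cite{ssf} has two substantial inputs. The first is the uniform approximation of H\"older functions by shallow networks of bounded norm, due to Yang and Zhou \cite{yz}. That result combines spherical harmonics with a discrepancy-theoretic theorem on zonoids; see Siegel \cite{siegel}. Mao, Siegel and Xu \cite{msx} replace the spherical harmonics by the Radon transform but keep the discrepancy theorem. He and Tian \cite{ht} use interpolation and sampling, with errors measured in Lebesgue $L^p$ norms. The second input is empirical process theory: Rademacher complexity, Dudley's entropy integral and McDiarmid's inequality.

Two observations remove both inputs. First, uniform approximation is used in \cite{ssf} because $F$ is evaluated at the points $G(x)$, whose distribution may be singular. If $F$ and $G$ are independent random networks, it is enough that $F$ have small \emph{expected} error at each fixed point. Importance sampling of hat functions achieves this. Second, the optimal risk is zero, so losing a constant factor between the empirical and expected risks costs nothing. A union bound at a single scale gives such a comparison, with no logarithmic loss in the final rate.

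The individual devices have a history. Sampling neurons from an integral representation goes back to Maurey and Barron \cite{pisier,barron}, and ridge representations were developed by Murata and Cand\`es \cite{murata,candes}. The closest precedent for our construction is the stochastic Radon--wavelet approximation of Maiorov and Meir \cite{mm}. Inverting a ridge profile on a frequency band also appears in \cite{fw,bd}. Relative deviation bounds are classical \cite{haussler}, and the rescaling of layers is from \cite{jwy}. From \cite{ssf} we keep the comparison with transport maps and the conversion of a shallow network into a deep one. We prove each of these devices in the form needed. Our contribution is to reduce the CycleGAN bound to them.

Section \ref{sec:form} fixes the setting, and Section \ref{sec:err} contains the error analysis:
\begin{itemize}
\item Section \ref{sec:approx} gives a pair of generators with small risk.
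\item Section \ref{sec:est} compares the empirical risk with the expected risk.
\item Section \ref{sec:excess} deduces the bound on the excess risk.
\end{itemize}
Section \ref{sec:disc} compares the statement with that of \cite{ssf}. In particular, $N$ must be the smaller of the two sample sizes, whereas \cite{ssf} prints the larger. Appendix \ref{sec:proof} contains the remaining proofs.

\section{Preliminaries}\label{sec:form}

Throughout, $d>3$, $\alpha\in(1,2)$ and $X=Y=Q:=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $s_+=\max\{s,0\}$ for the ReLU.

\paragraph{ReLU Neural Networks}
A network of width $\CW$ and depth $\CL$ is a map $f=\CA_{\CL}\circ\sigma\circ\cdots\circ\sigma\circ\CA_0$ with $\CL$ hidden layers of $\CW$ neurons. Here $\CA_\ell(z)=A_\ell z+b_\ell$, and, as in \cite{ssf}, each neuron applies either the ReLU or the identity. The norm $\|\CA_\ell\|$ is the largest $\ell_1$-norm of a row of $(A_\ell,b_\ell)$. The class $\NN(\CW,\CL,B)$ consists of the networks with
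\[
\|\CA_{\CL}\|\prod_{\ell=0}^{\CL-1}\max\{\|\CA_\ell\|,1\}\le B .
\]
It grows with each of its parameters, since we may add zero neurons and identity layers. Going through the layers one at a time shows that its members satisfy
\begin{equation}\label{eq:basic}
\|f(z)-f(z')\|_\infty\le B\|z-z'\|_\infty,\qquad \|f(z)\|_\infty\le B\max\{1,\|z\|_\infty\}.
\end{equation}

\paragraph{CycleGAN}
Let $\mu,\nu$ be absolutely continuous probability measures on $Q$, and let $\lambda>0$. The terms of \eqref{eq:risk} are
\begin{align*}
\CL_{cyc}(\mu,\nu,F,G)&=\BE_{x\sim\mu}\|x-F(G(x))\|_1+\BE_{y\sim\nu}\|y-G(F(y))\|_1,\\
d_{\SD}(P,P')&=\sup_{D\in\SD}\{\BE_PD-\BE_{P'}D\}.
\end{align*}
Let $\hat\mu$ and $\hat\nu$ be the empirical measures of $n$ i.i.d.\ samples from $\mu$ and $m$ i.i.d.\ samples from $\nu$. The empirical risk $\hat L$ is \eqref{eq:risk} with $\hat\mu,\hat\nu$ in place of $\mu,\nu$.

Let $T$ and $S$ be the optimal transport maps for the quadratic cost. By Brenier's theorem \cite[Theorem 2.12]{villani}, they exist and satisfy
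\begin{equation}\label{eq:transport}
T\sh\mu=\nu,\quad S\sh\nu=\mu,\quad S\circ T=\mathrm{id}\ \ \mu\text{-a.e.},\quad T\circ S=\mathrm{id}\ \ \nu\text{-a.e.}
\end{equation}
The hypothesis of \cite[Theorem 3]{ssf}, which we assume throughout, is that $T,S\in\CH^\alpha$. This means that they are restrictions of bounded $C^1$ maps on $\BR^d$ whose derivatives are bounded and $(\alpha-1)$-H\"older. After multiplication by a smooth cutoff, these extensions have compact support. We use no other property of $T$ and $S$.

\paragraph{Assumptions on the structure of CycleGAN}
Put
\[
N=\min\{m,n\},\qquad \CL=\bigl\lceil N^{\frac{d}{2d+3}}\bigr\rceil,\qquad B=N^{\frac{d+3-2\alpha}{4d+6}},\qquad \eps=N^{-\frac{\alpha}{2d+3}} .
\]
These choices give
\begin{equation}\label{eq:scales}
B^2\CL/N\le2\eps^2,\qquad 1\le B\le\eps\CL,\qquad \log(2N)\lesssim\min\{B,1/\eps\}.
\end{equation}
The generators $\BR^d\to\BR^d$ range over $\CF=\NN(\CW_F,\CL,B)$ and $\CG=\NN(\CW_G,\CL,B)$, where $\CW_F,\CW_G\ge2d+1$. This includes the widths $\ge d^2+2d$ used in \cite{ssf}. The generators need not take values in $Q$. The discriminators $\BR^d\to\BR$ range over $\SD_X=\NN(\CW_{D_X},\CL,1)$ and $\SD_Y=\NN(\CW_{D_Y},\CL,1)$. Let $\CW$ be the largest of the four widths.

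As in \cite{ssf}, constants may depend on $\CW$. Precisely, $C$ and the constants implied by $\lesssim$ depend only on $d$, $\alpha$, $\CW$ and the H\"older norms of $T$ and $S$.

\section{Error Analysis}\label{sec:err}

Let $(\hat F,\hat G)$ be any minimizer of $\hat L$ over $\CF\times\CG$, and let $L^*$ be the infimum of $L$ over all measurable pairs. The zero function is a discriminator, so $L\ge0$. Also $L(S,T)=0$ by \eqref{eq:transport}. Hence $L^*=0$, and the excess risk is $L(\hat F,\hat G)$ itself.

\subsection{Approximation Error}\label{sec:approx}

The following lemma takes the place of uniform approximation. Its proof is easy because the supremum stands outside the expectation.

\begin{lemma}[Random shallow networks]\label{lem:shallow}
Let $M=2^k$ with $k\ge0$ an integer. There is a random map $\Phi(x)=\sum_{i=1}^p a_i\,(v_i\cdot(x,1))_+$, with $a_i\in\BR^d$ and $\|v_i\|_1\le1$, such that
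\[
p\lesssim M^d,\qquad \sum_{i=1}^p|a_i|\lesssim M^{\frac{d+3}{2}-\alpha},\qquad \sup_{x\in Q}\BE|\Phi(x)-T(x)|\lesssim M^{-\alpha}.
\]
The first two bounds hold for every realization. The same statement holds for $S$.
\end{lemma}

We apply the lemma independently to $T$ and $S$, and evaluate one neuron of $\Phi$ per layer. This gives the next result. Both proofs are in Appendix \ref{sec:proof-approx}.

\begin{theorem}\label{thm:approx}
There is a pair $(F_0,G_0)\in\CF\times\CG$ with $L(F_0,G_0)\lesssim(1+\lambda)\eps$.
\end{theorem}

\subsection{Estimation Error}\label{sec:est}

A function $h$ with $|h|\le U$ has variance at most $U\,\BE|h|$. For every function that is averaged in $\hat L(F,G)$, the mean $\BE|h|$ is in turn controlled by the corresponding term of $L(F,G)$. Most of the sampling error can therefore be absorbed into the risk. Appendix \ref{sec:proof-est} turns this into the following bound.

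\begin{theorem}\label{thm:est}
Let $0<\delta<1/12$ and $R=\eps\bigl(1+\CL^{-1}\log\frac1\delta\bigr)$. With probability at least $1-12\delta$, all pairs $(F,G)\in\CF\times\CG$ satisfy
\[
|\hat L(F,G)-L(F,G)|\le\tfrac12L(F,G)+C(1+\lambda)R .
\]
\end{theorem}

\subsection{Upper Bound of Excess Risk}\label{sec:excess}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:form}, let $\lambda>0$ and $0<\delta<1/12$. With probability at least $1-12\delta$,
\begin{equation}\label{eq:main1}
L(\hat F,\hat G)-L^*\le C(1+\lambda)\,N^{-\frac{\alpha}{2d+3}}\Bigl(1+\frac{\log(1/\delta)}{\CL}\Bigr).
\end{equation}
On the same event,
\begin{equation}\label{eq:main2}
L(\hat F,\hat G)-L^*\le C(1+\lambda)\,N^{-\frac{\alpha}{2d+3}}\Bigl(\log\frac1\delta\Bigr)^{1/2}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for all $N$ and $\delta$, if $\lambda\le1/B$ (the proof in \cite{ssf} takes $\lambda=1/B$);
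\item[(b)] for all $\lambda$, once $N$ is so large that $\CL^2\ge\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the event of Theorem \ref{thm:est},
\[
\tfrac12L(\hat F,\hat G)-C(1+\lambda)R\le\hat L(\hat F,\hat G)\le\hat L(F_0,G_0)\le\tfrac32L(F_0,G_0)+C(1+\lambda)R .
\]
Theorem \ref{thm:approx} now gives \eqref{eq:main1}.

Put $t=\log(1/\delta)>1$. If $t\le\CL^2$, then $1+t/\CL\le2\sqrt t$, and \eqref{eq:main2} follows. If $t>\CL^2$ and $\lambda\le1/B$, then \eqref{eq:basic} and \eqref{eq:scales} show that every pair in $\CF\times\CG$ satisfies
\[
L(F,G)\lesssim\lambda B^2+B\le2B\le2\eps\CL\le2\eps\sqrt t. \qedhere
\]
\end{proof}

\section{Conclusion and Discussion}\label{sec:disc}

Theorem \ref{thm:main} recovers the main theorem of \cite{ssf} with the same depth, norm constraint, rate and confidence level. It also lowers the required generator width from $d^2+2d$ to $2d+1$. Moreover, the estimation argument of \cite{ssf} ends by setting $\lambda=1/B$, so its cycle weight tends to zero, whereas \eqref{eq:main1} gives the rate for every fixed weight. We do not recover the uniform approximation bound of \cite{yz}, which the proof does not need, and we do not claim that the rate is optimal.

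Two points in the statement of \cite[Theorem 3]{ssf} need care. First, its width and norm conditions are written in terms of maxima over the networks. Its proof applies them to both generators, through \cite[Theorem 1]{ssf}, and we do the same.

Second, it sets $N=\max\{m,n\}$. Our proof uses the sample sizes only through $m,n\ge N$, and $m,n\ge cN$ would change only the constant. It therefore covers that choice whenever $m$ and $n$ are comparable. Without comparability the choice is false, as the following example shows.

Take $n=1$ and let $m\to\infty$. Let $\nu$ and $\mu_0$ be uniform on $Q$, and let $\mu_1$ be uniform on $[0,\frac12]\times[0,1]^{d-1}$. For both $\mu=\mu_0$ and $\mu=\mu_1$, the transport maps are linear. Let $\theta$ be the first coordinate of $\BE_\nu\hat F$. The discriminators $z\mapsto\pm z_1$ show that the risk is at least $|\theta-\frac12|$ under $\mu_0$ and at least $|\theta-\frac14|$ under $\mu_1$. Since $\mu_1\le2\mu_0$, either $\theta\ge\frac38$ has probability at least $\frac12$ under $\mu_1$, or $\theta<\frac38$ has probability at least $\frac14$ under $\mu_0$. So for every $m$, one of the two models has excess risk at least $\frac18$ with probability at least $\frac14$.

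\begin{thebibliography}{99}\small

\bibitem{barron} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{bd} R.~Bi and W.~Deng, \emph{Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation}, arXiv:2610.09338, 2026.

\bibitem{candes} E.~J. Cand\`es, \emph{Harmonic analysis of neural networks}, Appl. Comput. Harmon. Anal., 6 (1999), pp.~197--218.

\bibitem{cd} A.~Chakrabarty and S.~Das, \emph{On translation and reconstruction guarantees of the cycle-consistent generative adversarial networks}, in NeurIPS, 2022.

\bibitem{cb} S.~Chakraborty and P.~Bartlett, \emph{Statistical guarantees for unpaired image-to-image cross-domain analysis using GANs}, in AISTATS, PMLR 258, 2025, pp.~2404--2412.

\bibitem{fw} Z.~Fu and Y.~Wang, \emph{Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks}, arXiv:2608.19797, 2026.

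\bibitem{gan} I.~Goodfellow et al., \emph{Generative adversarial nets}, in NeurIPS, 2014.

\bibitem{haussler} D.~Haussler, \emph{Decision theoretic generalizations of the PAC model for neural net and other learning applications}, Inform. and Comput., 100 (1992), pp.~78--150.

\bibitem{ht} J.~He and Z.~Tian, \emph{Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks}, arXiv:2606.24795, 2026.

\bibitem{huang} J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang and Y.~Yang, \emph{An error analysis of generative adversarial networks for learning distributions}, J. Mach. Learn. Res., 23 (2022).

\bibitem{jwy} Y.~Jiao, Y.~Wang and Y.~Yang, \emph{Approximation bounds for norm constrained neural networks with applications to regression and GANs}, Appl. Comput. Harmon. Anal., 65 (2023); arXiv:2201.09418.

\bibitem{liang} T.~Liang, \emph{How well generative adversarial networks learn distributions}, J. Mach. Learn. Res., 22 (2021).

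\bibitem{mm} V.~E. Maiorov and R.~Meir, \emph{On the near optimality of the stochastic approximation of smooth functions by neural networks}, Adv. Comput. Math., 13 (2000), pp.~79--103.

\bibitem{msx} T.~Mao, J.~W. Siegel and J.~Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996, 2024.

\bibitem{murata} N.~Murata, \emph{An integral representation of functions using three-layered networks and their approximation bounds}, Neural Networks, 9 (1996), pp.~947--956.

\bibitem{pisier} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique.

\bibitem{siegel} J.~W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285, 2023.

\bibitem{ssf} L.~Sun, D.~Shen and H.~Feng, \emph{Theoretical insights into CycleGAN: Analyzing approximation and estimation errors in unpaired data generation}, arXiv:2407.11678, 2024.

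\bibitem{villani} C.~Villani, \emph{Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{yz} Y.~Yang and D.-X. Zhou, \emph{Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, arXiv:2304.01561, 2023.

\bibitem{cyclegan} J.-Y. Zhu, T.~Park, P.~Isola and A.~A. Efros, \emph{Unpaired image-to-image translation using cycle-consistent adversarial networks}, in ICCV, 2017.

\end{thebibliography}

\begin{appendices}
\section{Proof}\label{sec:proof}

\subsection{Proof for approximation error analysis}\label{sec:proof-approx}

We use the Fourier transform $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}\dd x$, the hat function $\Lambda(s)=(1-|s|)_+$, and the parameter set $\Theta=\BS^{d-1}\times[-\sqrt d-1,\sqrt d+1]$. The first step writes a band-limited map as the mean of one random hat.

\begin{lemma}[One random hat]\label{lem:hat}
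Let $J\ge1$, and let $u:\BR^d\to\BR^d$ be a Schwartz map with $\widehat u(\xi)=0$ for $|\xi|>J$. There is a random map $Z(x)=a\,\Lambda(J(\omega\cdot x-b))$, with $a\in\BR^d$ and $(\omega,b)\in\Theta$, such that for all $x\in Q$,
\[
\BE Z(x)=u(x),\qquad \BE|Z(x)|^2\lesssim J^d\|u\|_{L^2}^2,\qquad \BE|a|\lesssim J^{\frac{d+1}2}\|u\|_{L^2}.
\]
\end{lemma}

\begin{proof}
For $|r|\le1$ we have $\widehat\Lambda(r)=\int\Lambda(s)\cos(rs)\dd s\ge\cos1>\frac12$. So we may define
\[
g(\omega,b)=\frac{J}{(2\pi)^d}\operatorname{Re}\int_0^J\frac{\widehat u(r\omega)}{\widehat\Lambda(r/J)}\,e^{irb}\,r^{d-1}\dd r .
\]
Since $\int_{\BR}e^{irb}\Lambda(J(s-b))\dd b=J^{-1}\widehat\Lambda(r/J)e^{irs}$, Fourier inversion in polar coordinates gives
\[
u(x)=\int_{\BS^{d-1}}\int_{\BR}g(\omega,b)\,\Lambda(J(\omega\cdot x-b))\dd b\dd\omega .
\]
For $x\in Q$ the integrand vanishes outside $\Theta$. Plancherel's identity, first in $b$ and then on $\BR^d$, gives
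\[
I:=\int_\Theta|g|^2\lesssim J^2\int_{\BS^{d-1}}\int_0^J|\widehat u(r\omega)|^2r^{2d-2}\dd r\dd\omega\lesssim J^{d+1}\|u\|_{L^2}^2 .
\]
If $I=0$, take $a=0$. Otherwise draw $(\omega,b)$ from the density $|g|^2/I$ on $\Theta$, and put $a=I\,g(\omega,b)/|g(\omega,b)|^2$. Then $\BE Z(x)=u(x)$, and
\[
\BE|Z(x)|^2\le I\int_\Theta\Lambda(J(\omega\cdot x-b))^2\dd b\dd\omega\lesssim\frac IJ,\qquad \BE|a|=\int_\Theta|g|\lesssim\sqrt I. \qedhere
\]
\end{proof}

\paragraph{Proof of Lemma \ref{lem:shallow}}
We first split $T$ into dyadic scales. Fix a real, even Schwartz function $\rho$ with $\int\rho=1$ and $\widehat\rho$ supported in the unit ball. For $j\ge0$ let $T_j(x)=\int\rho(y)T(x-2^{-j}y)\dd y$. By evenness,
\[
T_j(x)-T(x)=\frac12\int\rho(y)\bigl[T(x+2^{-j}y)+T(x-2^{-j}y)-2T(x)\bigr]\dd y .
\]
The bracket is $O(2^{-j\alpha}|y|^\alpha)$, because the derivative of $T$ is $(\alpha-1)$-H\"older. As a function of $x$, it vanishes outside three translates of the compact support of $T$. Hence $T_j-T$ is $O(2^{-j\alpha})$ in both $L^\infty(\BR^d)$ and $L^2(\BR^d)$.

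Put $u_0=T_0$ and $u_j=T_j-T_{j-1}$ for $j\ge1$. Then $\|u_j\|_{L^2}\lesssim2^{-j\alpha}$. Also $\widehat u_j$ is smooth and supported in $\{|\xi|\le2^j\}$, so Lemma \ref{lem:hat} applies to $u_j$ with $J=2^j$.

Let $\gamma=d/2-\alpha$, which is positive because $d\ge4$ and $\alpha<2$. For $0\le j\le k$, average $p_j=\lceil M^d2^{-\gamma(k-j)}\rceil$ copies of the random hat for $u_j$, with all draws independent. Let $\Phi$ be the sum of these $k+1$ averages. It contains $\sum_jp_j\lesssim M^d$ hats. For $x\in Q$ it satisfies $\BE\Phi(x)=T_k(x)$ and
\[
\BE|\Phi(x)-T_k(x)|^2\lesssim\sum_{j=0}^k\frac{2^{j(d-2\alpha)}}{p_j}\le M^{-2\alpha}\sum_{j=0}^k2^{-\gamma(k-j)}\lesssim M^{-2\alpha}.
\]
Thus $\BE|\Phi(x)-T(x)|\lesssim M^{-\alpha}$.

Next we bound the coefficients. By the identity
\[
\Lambda(Js)=J\bigl[(s+J^{-1})_+-2s_++(s-J^{-1})_+\bigr]
\]
and the boundedness of $\Theta$, a hat with coefficient $a$ is a sum of three terms $a_i(v_i\cdot(x,1))_+$ with $\|v_i\|_1\le1$ and $|a_i|\lesssim J|a|$. So $\Phi$ has the required form, with $p=3\sum_jp_j$ and
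\[
\BE\sum_{i=1}^p|a_i|\lesssim\sum_{j=0}^k2^j\,2^{j(d+1)/2}\,2^{-j\alpha}\lesssim M^{\frac{d+3}2-\alpha}.
\]
By Markov's inequality, $\sum_i|a_i|$ is at most twice its mean with probability at least $\frac12$. Condition on this event. The coefficient bound then holds for every realization, and each expectation $\BE|\Phi(x)-T(x)|$ at most doubles. \qed

\paragraph{Proof of Theorem \ref{thm:approx}}
Let $\Pi(z)=(1-(1-z)_+)_+$, applied coordinatewise. This is the Euclidean projection onto $Q$. We realize $\Pi\circ\Phi$ as a narrow network, by a vector-valued version of the construction in \cite[Lemma 4]{ssf}. Put
\[
z_i=(v_i\cdot(x,1))_+,\qquad s_i=1+\sum_{l\le i}|a_l|,\qquad h_i=\frac1{s_i}\sum_{l\le i}a_lz_l,
\]
so that $s_0=1$ and $h_0=0$. For $1\le i\le p$, let the $i$-th hidden layer hold $(x,z_i,h_{i-1})\in\BR^{2d+1}$. Since $h_i=(s_{i-1}h_{i-1}+a_iz_i)/s_i$, the affine maps producing these layers have norm at most $1$. Two more layers compute $(1-s_ph_p)_+=(1-\Phi)_+$ and then $\Pi\circ\Phi$, with norms at most $s_p+1$ and $2$. The output map is the identity.

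For some constant $C_0\ge1$, this network has depth at most $C_0M^d$ and norm at most $C_0M^{(d+3)/2-\alpha}$. Let $K=N^{1/(2d+3)}$. If $K<C_0$, then $\eps\gtrsim1$, and $F_0=G_0=0$ proves the theorem. Otherwise let $M$ be the largest power of two not exceeding $K/C_0$. Both exponents of $M$ exceed $1$, so the depth is at most $K^d\le\CL$ and the norm is at most $K^{(d+3)/2-\alpha}=B$. Also $M^{-\alpha}\lesssim\eps$.

Carry out this construction independently for $T$ and $S$. We obtain independent random generators $G\in\CG$ and $F\in\CF$ with values in $Q$. The maps $\bar T=\Pi\circ T$ and $\bar S=\Pi\circ S$ are Lipschitz. They still satisfy \eqref{eq:transport}, because $\mu$ and $\nu$ are carried by $Q$. Since $\Pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:pointwise}
\sup_{x\in Q}\BE|G(x)-\bar T(x)|\lesssim\eps,\qquad \sup_{y\in Q}\BE|F(y)-\bar S(y)|\lesssim\eps .
\end{equation}
The discriminators are $1$-Lipschitz by \eqref{eq:basic}, and $\nu=\bar T\sh\mu$. Therefore
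\[
\BE\,d_{\SD_Y}(\nu,G\sh\mu)\le\int\BE|\bar T(x)-G(x)|\dd\mu(x)\lesssim\eps .
\]
For $\mu$-almost every $x$ we have $x=\bar S(\bar T(x))$, and so
\[
\BE|x-F(G(x))|\le\operatorname{Lip}(\bar S)\,\BE|\bar T(x)-G(x)|+\BE|\bar S(G(x))-F(G(x))|\lesssim\eps .
\]
To bound the last expectation, we conditioned on $G$, which is independent of $F$, and applied \eqref{eq:pointwise} at the point $y=G(x)\in Q$. Now integrate in $x$. The other two terms of $L$ are symmetric, so $\BE L(F,G)\lesssim(1+\lambda)\eps$. Some realization $(F_0,G_0)$ has risk at most this mean. \qed

\subsection{Proof for estimation error analysis}\label{sec:proof-est}

The empirical risk involves averages over six classes of functions on $Q$. Three are averaged against $\hat\mu$:
\[
\SD_X,\qquad \{D\circ G:D\in\SD_Y,\ G\in\CG\},\qquad \{x\mapsto\|x-F(G(x))\|_1:F\in\CF,\ G\in\CG\}.
\]
Their three counterparts are averaged against $\hat\nu$. A \emph{$\tau$-net} of a class is a subset that approximates every member within $\tau$, uniformly on $Q$.

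\begin{lemma}[Rounding]\label{lem:net}
Each of the six classes has a $C\eps^2$-net $\CK_0$ with $\log\#\CK_0\lesssim\CL\log(2N)$.
\end{lemma}

\begin{proof}
Let $f$ be a generator or a discriminator, with norm constraint $\beta\in\{B,1\}$. We first rescale its layers as in \cite{jwy}. Put $c_\ell=\max\{\|\CA_\ell\|,1\}$. For $\ell<\CL$, replace $(A_\ell,b_\ell)$ by $(A_\ell/c_\ell,\ b_\ell/(c_0\cdots c_\ell))$. Replace $(A_\CL,b_\CL)$ by $(c_0\cdots c_{\CL-1}A_\CL,\ b_\CL)/\beta$. By positive homogeneity of $\sigma$, the new network computes $f/\beta$, and all its affine maps have norm at most $1$.

Round every parameter toward zero to a multiple of $1/N$. This increases no norm, so $\beta$ times the rounded network is a member $f'$ of the same class as $f$. Counting activations and parameters, there are at most $2^{\CW\CL}(2N+1)^{\CW(\CW+1)(\CL+1)}$ possibilities for $f'$.

On input $z$, all neuron values in the rescaled and rounded networks are bounded by $r=\max\{1,\|z\|_\infty\}$. Each layer is $1$-Lipschitz for $\|\cdot\|_\infty$, and rounding it adds at most $(\CW+1)r/N$ to the error. Thus
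\[
\|f(z)-f'(z)\|_\infty\lesssim\frac{B\CL}{N}\max\{1,\|z\|_\infty\}.
\]
For two such networks $f_1,f_2$ and $x\in Q$, it follows from \eqref{eq:basic} that
\[
\|f_1(f_2(x))-f_1'(f_2'(x))\|_\infty\le B\|f_2(x)-f_2'(x)\|_\infty+\|(f_1-f_1')(f_2'(x))\|_\infty\lesssim\frac{B^2\CL}{N}.
\]
By \eqref{eq:scales} this is $O(\eps^2)$. Rounding the one or two networks that define each function therefore gives the six nets.
\end{proof}

\begin{lemma}[Relative deviations]\label{lem:dev}
Let $\CK$ be a class of measurable functions on $Q$, bounded in absolute value by $U$, with a finite $\tau$-net $\CK_0$. Let $\hat P$ be the empirical measure of $n'\ge N$ i.i.d.\ samples from a distribution $P$ on $Q$, and let $0<\eta\le1$. With probability at least $1-2\delta$, every $h\in\CK$ satisfies
\[
|\BE_{\hat P}h-\BE_Ph|\le\eta\,\BE_P|h|+\frac U\eta\cdot\frac{\log(\#\CK_0/\delta)}{N}+3\tau .
\]
\end{lemma}

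\begin{proof}
Fix $h\in\CK_0$ and $s=\pm\eta/U$. We have $e^z\le1+z+z^2$ for $|z|\le1$, and $s^2h^2\le|s|\eta|h|$. Hence $\BE_Pe^{sh}\le\exp(s\BE_Ph+|s|\eta\,\BE_P|h|)$. By independence, the random variable
\[
\exp\Bigl(n'\bigl[s(\BE_{\hat P}h-\BE_Ph)-|s|\eta\,\BE_P|h|\bigr]\Bigr)
\]
has mean at most $1$. By Markov's inequality, it exceeds $\#\CK_0/\delta$ with probability at most $\delta/\#\CK_0$. A union bound over $h$ and the two signs proves the claim on $\CK_0$, without the term $3\tau$. Passing from the net to $\CK$ costs at most $2\tau+\eta\tau\le3\tau$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:est}}
Apply Lemma \ref{lem:dev} to the six classes, with the nets of Lemma \ref{lem:net}. By \eqref{eq:basic} we may take
\[
(U,\eta)=\begin{cases}(2dB^2,\ 1/2)&\text{for the two cycle classes},\\ (B,\ \eps/(4d))&\text{for the four adversarial classes}.\end{cases}
\]
In both cases, \eqref{eq:scales} gives
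\[
\frac U\eta\cdot\frac{\log(\#\CK_0/\delta)}N
\lesssim\Bigl(B^2+\frac B\eps\Bigr)\frac{\CL\log(2N)}{N}\cdot\frac R\eps
\lesssim\Bigl(\eps+\frac1B\Bigr)\log(2N)\,R\lesssim R,
\]
and $\tau\lesssim\eps^2\le R$. So, with probability at least $1-12\delta$, every function $h$ in the six classes satisfies
\begin{equation}\label{eq:six}
|\BE_{\hat P}h-\BE_Ph|\le\eta\,\BE_P|h|+CR,
\end{equation}
where $P$ is $\mu$ or $\nu$ as appropriate. We work on this event and fix $(F,G)\in\CF\times\CG$.

\emph{Cycle-consistency term.} The functions in the cycle classes are nonnegative, so \eqref{eq:six} gives
\begin{equation}\label{eq:cyc}
|\CL_{cyc}(\hat\mu,\hat\nu,F,G)-\CL_{cyc}(\mu,\nu,F,G)|\le\tfrac12\CL_{cyc}(\mu,\nu,F,G)+CR .
\end{equation}

\emph{Adversarial terms.} Let $\Delta=d_{\SD_X}(\mu,F\sh\nu)$. The $2d$ functions $z\mapsto-(\pm z_i)_+$ belong to $\SD_X$, and their sum is $-\|z\|_1$. Testing against each of them and adding gives
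\[
\BE_\nu\|F\|_1\le\BE_{x\sim\mu}\|x\|_1+2d\Delta\le d+2d\Delta .
\]
By \eqref{eq:basic}, every $D\in\SD_X$ therefore satisfies $\BE_\mu|D|+\BE_\nu|D\circ F|\le2+d+2d\Delta$. Apply \eqref{eq:six} to $D$ and to $D\circ F$, and take the supremum over $D$:
\begin{equation}\label{eq:adv}
|d_{\SD_X}(\hat\mu,F\sh\hat\nu)-\Delta|\le\frac{\eps}{4d}(2+d+2d\Delta)+CR\le\tfrac12\Delta+(C+1)R .
\end{equation}
The same argument applies to $d_{\SD_Y}(\nu,G\sh\mu)$. Adding \eqref{eq:adv}, its counterpart and $\lambda$ times \eqref{eq:cyc} proves the theorem. \qed

\end{appendices}

\end{document}
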